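# A SHORT PROOF OF EFFICIENT AND TRUSTWORTHY CAUSAL DISCOVERY WITH LATENT VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering a causal graph is difficult when latent and observed variables may influence each other freely. For linear non-Gaussian models, Li & Liu (2025) gave a polynomial-time algorithm with two guarantees. It returns the whole graph under a pure children assumption, and, within a larger class of models, it reports an error whenever that assumption fails. Their proof uses a long case analysis of directed paths, carried out once for each guarantee. This paper gives a shorter proof of both guarantees, for the same algorithm and under the same hypotheses. The case analysis is replaced by one linear identity between a vertex and its children. The repetition is avoided by isolating one property of two-vertex cuts that holds in both settings. The only external result we use is the Darmois–Skitovich theorem.

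## 1 INTRODUCTION

Causal discovery seeks the graph that generated a set of observations. For a linear non-Gaussian acyclic model (LiNGAM), the graph is identifiable when every variable is measured (Shimizu et al., 2006). When some variables are latent, a common remedy is to require that they have pure children (Silva et al., 2006; Cai et al., 2019; Xie et al., 2020), usually together with a ban on certain edges. Jin et al. (2024) lifted such bans at the price of exponential running time. Under a somewhat stronger pure children assumption, Li & Liu (2025) achieved polynomial time. Their main theorem (their Thm. 7) says that their algorithm recovers the complete graph. A companion result (their Thm. 13) says that it detects a failure of the assumption. We follow the numbering of the review version of their paper.

The core of their proof determines which pairs of variables pass an independence test. Its hard direction examines eight graphical configurations. For the companion result, their Thms. 1–5 are then proved again in modified form as Thms. 8–12. We know of no other proof of either guarantee.

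We instead read the graph off the test. If a pair passes, its residual can involve at most three noises of the part of the graph that is still unknown. The identity $M=I+MA$, which relates total effects to direct effects, then determines the parents of the pair. Our contributions are as follows.

- We characterize the passing pairs by this identity, with two cases in place of eight.
- We analyze each test once, under a cut property and an invariant that tolerates the one mistake the algorithm can make. The error guarantee then needs only a graph argument.
- We derive every non-cancellation fact that we use directly from rank faithfulness.

The algorithm and its assumptions are due to Li & Liu. App. A discusses earlier work and lists the ideas we borrow. All proofs are in App. C.

## 2 PRELIMINARY

Let $\mathcal G_0$ be a DAG with latent vertices $\mathbf L$ and observed vertices $\mathbf O_0\ne\emptyset$. Form $\mathcal G$ by giving each vertex of $\mathbf O_0$ two new observed children, its *copies*, obtained by adding fresh noise. We identify vertices with random variables and assume
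$$v=\sum_p a_{vp}\,p+\epsilon_v=\sum_p m_{vp}\,\epsilon_p,\qquad M=(I-A)^{-1},$$
where $a_{vp}\neq0$ iff $p\to v$. The noises are independent and non-Gaussian, with finite positive variances. We also assume *rank faithfulness*: a rank constraint on a submatrix of the covariance matrix $\Sigma$ holds only if it holds in every linear model on $\mathcal G$. We work in the infinite-data limit, where covariances and independence tests are exact.

Each vertex counts as its own ancestor and descendant. Paths are directed and may have length zero, while connected components ignore directions. A set is *ancestral* if it contains the ancestors of all its members. The *support* of a linear combination of variables is the set of $p$ such that $\epsilon_p$ has a nonzero coefficient in it. The *pseudo-residual* (Cai et al., 2019) is
$$\mathrm R(X,Y|Z)=X-\frac{\mathrm{Cov}(X,Z)}{\mathrm{Cov}(Y,Z)}\,Y .$$
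A test on an undefined pseudo-residual counts as failed.

**Lemma 1.**

1. *A linear combination is independent of a family of others iff its support is disjoint from all of theirs.*
2. *Two vertices are correlated iff they have a common ancestor.*
3. *Let $\mathbf D,\mathbf E$ be ancestral. If $|\mathbf T|$ vertex-disjoint paths lead from $\mathbf E\setminus\mathbf D$ to a set $\mathbf T$, then the support of every nontrivial combination of $\mathbf T$ meets $\mathbf E\setminus\mathbf D$. In particular, the support of a vertex $v$ is its ancestor set $\mathrm{An}(v)$.*

## 3 EFFICIENT CAUSAL DISCOVERY

**Definition 1.** (Pure child, branch) A child $x$ of $h$ is *pure* if every descendant of $x$, including $x$, has exactly one parent. A *branch* of $h$ is a component of $\mathcal G-h$ consisting of descendants of $h$.

**Remark.** Branches are closed under taking descendants. The descendants of a pure child of $h$ form a branch that contains no other neighbor of $h$. Adding the copies does not affect purity.

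**Assumption 1.** *In $\mathcal G_0$, each latent vertex has at least two pure children and at least three neighbors.*

**Definition 2.** (Cut property) $\mathcal G_0$ has the *cut property* if the following holds whenever $f$ is latent and a set $\mathbf S\not\ni f$ of at most two vertices meets every path from $f$ to $\mathbf O_0$:

> $\mathbf S=\mathrm{Ch}(f)$, this set consists of two nonadjacent vertices, and no vertex other than $f$ has two children in $\mathbf S\cup\{f\}$.

**Lemma 2.** *Asmp. 1 implies the cut property.*

### 3.1 Stage 1: Identifying Latent Variables

**§ High-level Overview.** Stage 1 grows a forest $\mathcal H_1$ from the leaves upward. Initially, each vertex of $\mathbf O_0$ is the root of a tree containing its two copies. We write $\mathbf V_c$ for the roots, called *active*, and $\mathbf V_p$ for the other vertices of the forest.

A *surrogate* of an active vertex is an observed vertex of its tree. *Twin surrogates* $u',u''$ of $u$ descend in $\mathcal H_1$ from two different children of $u$. For each vertex $x$ of $\mathcal H_1$, fix an observed descendant $\hat x$ in $\mathcal H_1$. All these choices are arbitrary.

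**Algorithm 1** (Stage 1 of Li & Liu). Repeat the following round until $\mathbf V_c$ stops changing.

1. *Collect.* A *witness* for $\{u,v\}\subseteq\mathbf V_c$ is a third active vertex $w$ such that $\hat u,\hat v,\hat w$ are pairwise correlated. If there is a witness, choose one, and collect the pair if
$$\mathrm R(\hat u,\hat v|\hat w)\perp\!\!\!\perp\{\hat z:z\in\mathbf V_c\setminus\{u,v\}\}.$$
2. *Label.* Give each collected pair the first label that applies, trying both orders of the pair in (a) and (c). Here $\mathbf K=\{\hat x:x\text{ is an }\mathcal H_1\text{-child of a vertex of }\mathbf V_c\setminus\{u,v\}\}$.
   - (a) *Link* $u\to v$, if $\mathrm R(u',\hat v|u'')\perp\!\!\!\perp u''$.
   - (b) *Fork*, if the pair overlaps another collected pair.
   - (c) *Triangle*, if for some distinct $k,l\in\mathbf K$, some combination $u'+\alpha\hat v+\beta k$ is independent of $u''$ and uncorrelated with $l$.
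   - (d) *Fork*, otherwise.
3. *Update.* For each pair labeled link $u\to v$, add that edge to $\mathcal H_1$. Discard the pairs labeled fork that overlap such a pair. Merge the remaining pairs labeled fork along their overlaps, and give each merged set a new latent parent in $\mathcal H_1$.

**§ The Invariant.** The following condition holds initially.

**Condition 1.** *The created latent vertices can be matched with distinct vertices of $\mathbf L$ so that the forest $\mathcal H_1$ is a subgraph of $\mathcal G$. Each root has at least two children in $\mathcal H_1$. Any edge of $\mathcal G$ that meets $\mathbf V_p$ and is not in $\mathcal H_1$ joins the children of a latent root that has exactly two children in $\mathcal H_1$.*

A root with such an extra edge is *flawed*. Let $\mathbf V_f$ be the set of *unidentified* vertices, those outside $\mathcal H_1$, and let $\mathcal H_2=\mathcal G-\mathbf V_p$. By Cond. 1, $\mathcal H_2$ is ancestral, and each unidentified vertex is latent and has all its edges in $\mathcal H_2$. A *leaf* will mean a vertex of $\mathcal H_2$ with no child in $\mathcal H_2$. The state is *clean* if no vertex is flawed or unidentified.

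Lem. 3 and Thms. 1, 2, 3 and 5 assume Cond. 1 and the cut property, but not Asmp. 1. They therefore apply unchanged in Sec. 4.

**Lemma 3.**

1. *For distinct $x,y\in\mathcal H_2$, some path from $x$ to an active vertex avoids $y$.*
2. *Every leaf is active and unflawed.*
3. *A surrogate of $u$ has the form $cu+N$, where $c\neq0$ and the private noise $N$ is supported strictly below $u$ in its tree. The private noises of twin surrogates have disjoint supports iff $u$ is unflawed.*

**§ Locating Pure Children.** The three shapes below are the classes $\mathbb S_1,\mathbb S_2,\mathbb S_3$ of Li & Liu.

**Definition 3.** (Pendant pair) An active pair $\{u,v\}$ is *pendant*, with *apex* $h$, if it has one of these shapes in $\mathcal H_2$:

- *link*: $h=u$, and the only edge at $v$ is $u\to v$;
- *fork*: the edges meeting the pair are exactly $h\to u$ and $h\to v$;
- *triangle*: the edges meeting the pair are exactly $h\to u$, $h\to v$ and $u\to v$.

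In addition, $h$ must be a third active vertex or have a neighbor in $\mathcal H_2$ outside the pair.

**Theorem 1.** *A pair is collected iff it is pendant.*

**Theorem 2.** *Suppose no member of a pendant pair is flawed.*

1. *Links are labeled and oriented correctly, and forks are labeled correctly.*
2. *A triangle overlaps no other pendant pair and is not labeled link.*
3. *A triangle $\{u,v\}$ is labeled correctly if its apex has a branch $\mathbf Q$ not containing the pair and a neighbor $y\notin\mathbf Q\cup\{u,v\}$.*

**§ Update.** The only possible mistake is thus to label a triangle as a fork. The next two results show that the other updates are sound and that Asmp. 1 excludes this mistake.

**Theorem 3.** *Suppose no member of a pendant pair is flawed. The updates made for true links and forks preserve Cond. 1 and create no flaw. The vertices they create are exactly the unidentified apexes of forks.*

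**Theorem 4.** *Under Asmp. 1, stage 1 preserves Cond. 1 and ends in a clean state.*

### 3.2 Stage 2: Inferring Causal Relations

**§ High-level Overview.** Stage 2 selects the active vertices in causal order, removing one noise at a time.

**Algorithm 2** (Stage 2 of Li & Liu). Set $\mathbf U_c=\mathbf V_c$, and let $X_v,Y_v$ be twin surrogates of each $v\in\mathbf U_c$. While $\mathbf U_c\neq\emptyset$:

1. Select $u\in\mathbf U_c$ with $\mathrm R(X_v,X_u|Y_u)\perp\!\!\!\perp Y_u$ for all other $v\in\mathbf U_c$. If there is none, **raise an error**.
2. Remove $u$ from $\mathbf U_c$. Record $\gamma_u=\mathrm{Cov}(X_u,Y_u)$ and, for each $v\in\mathbf U_c$,
$$q_{vu}=\mathrm{Cov}(X_u,Y_v)\mathrm{Cov}(X_v,Y_u),\qquad s_{vu}=\mathrm{sgn}\big(\mathrm{Cov}(X_u,Y_v)\mathrm{Cov}(X_v,Y_v)\big).$$
3. Replace $X_v$ by $\mathrm R(X_v,X_u|Y_u)$ for each $v\in\mathbf U_c$.

Let $\widehat M$ be unit lower triangular in the order of selection, with entries $s_{vu}\sqrt{q_{vu}/(\gamma_u\gamma_v)}$ below the diagonal. Return $\mathcal H_1$ together with the edges given by the nonzero entries of $I-\widehat M^{-1}$.

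**Theorem 5.** *Stage 2 returns $\mathcal G$ if it starts from a clean state, and raises an error otherwise.*

### 3.3 Summary

**Theorem 6** (Li & Liu's Thm. 7). *For a rank-faithful LiNGAM with latent variables that satisfies Asmp. 1, Algs. 1 and 2 return $\mathcal G$, up to the names of the latent vertices, in the infinite-data limit. They use $O(rn^3)$ tests, where $n=|\mathbf O_0|$ and $r\le n$ is the number of rounds of stage 1.*

## 4 TRUSTWORTHY CAUSAL DISCOVERY

We now drop Asmp. 1 and adopt the hypotheses of Li & Liu's second guarantee.

**Definition 4.** (Pseudo-pure pair) $\{x,y\}$ is a *pseudo-pure pair* of $h$ if $\mathrm{Pa}(x)=\{h\}$, $\mathrm{Pa}(y)=\{h,x\}$, and all other descendants of $x$ have one parent.

**Remark.** As with a pure child, the descendants of such a pair form a branch that contains no other neighbor of $h$.

**Definition 5.** (Pathological variable) A latent vertex $f$ is *pathological* in either of these cases.

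- *Type I*: $f$ has a single parent $h$. Its children are a pseudo-pure pair and a vertex $v$ with $\mathrm{Pa}(v)=\{h,f\}$ whose proper descendants each have one parent.
- *Type II*: the neighbors of $f$ are four children forming two pseudo-pure pairs.

**Assumption 2.** *In $\mathcal G_0$:*

1. *$\mathrm{Ch}(f)\not\subseteq\mathrm{Ch}(p)\cup\{p\}$ for each latent $f$ and each $p\neq f$.*
2. *For each $p$, any set other than $\mathrm{Ch}(p)$ that meets all paths from $\mathrm{Ch}(p)$ to $\mathbf O_0$ is larger than $\mathrm{Ch}(p)$.*
3. *No latent vertex is pathological.*

**Lemma 4.** *Asmp. 2 implies the cut property.*

### 4.1 Stage 1: Identifying Latent Variables

**§ High-level Overview.** A mislabeled triangle produces a real latent vertex, but a flawed one, and no later round touches it. Stage 2 needs no new analysis, because Thm. 5 already covers flaws.

**Theorem 7.** *Under Asmp. 2, stage 1 preserves Cond. 1. If it ends in a clean state, then Asmp. 1 holds.*

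**Example.** Let $\mathcal G_0$ consist of a latent $h$ with observed children $u,v,z$, plus the edge $u\to v$. The triangle $\{u,v\}$ is labeled fork, so stage 1 ends with $\mathbf V_c=\{h,z\}$ and $h$ flawed. Stage 2 can select neither vertex.

### 4.2 Summary

**Theorem 8** (Li & Liu's Thm. 13). *For a rank-faithful LiNGAM with latent variables that satisfies Asmp. 2 but violates Asmp. 1, the algorithm raises an error in the infinite-data limit.*

## 5 CONCLUSION

Both guarantees of Li & Liu follow from a single analysis of their tests. Stage 2 succeeds exactly on clean states. Stage 1 reaches a clean state under Asmp. 1 and, given Asmp. 2, in no other case.

**Limitations.** Like the original results, ours concern exact tests and give no finite-sample bound. Since the algorithm is unchanged, we report no experiments.

## A RELATED WORKS

The closest work is Li & Liu (2025). Besides their algorithm and definitions, we keep their plan of showing that a mistake in stage 1 blocks stage 2. Our verifications that the intended configurations pass the tests, the termination argument, and the covariance computations of stage 2 are condensed forms of theirs. The cut property gathers into one statement about $\mathcal G_0$ the roles of their Cors. 2 and 4 and of several side arguments. In particular, the exchange in Lem. 4 appears in their footnote 6. What is new is the converse in Thm. 1, the branch criterion in Thm. 2(3), which replaces the conditional independence criterion of their Cor. 5, and the single analysis for both guarantees. We assume none of their results.

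The relation between a column of $M$ and the columns of that vertex's children is standard. It is central to Adams et al. (2021), from whom Asmp. 2(1,2) originates. Dai et al. (2026) also replace path arguments by local edge conditions, in order to characterize distributional equivalence. Lem. 1(3) is an easy instance of the correspondence between ranks and disjoint paths (Lindström, 1973; Sullivant et al., 2010). Selecting roots by residual independence goes back to Shimizu et al. (2011). Jin et al. (2024) and Li et al. (2025) prove recovery results for other algorithms under other assumptions.

## B NOTATIONS

| Notation | Description |
|---|---|
| $\mathrm{Pa},\mathrm{Ch},\mathrm{An}$ | Parents, children, ancestors |
| $\mathcal H_1$ | Forest built in stage 1 |
| $\mathbf V_c,\mathbf V_p,\mathbf V_f$ | Its roots, its other vertices, and the vertices outside it |
| $\mathcal H_2$ | $\mathcal G-\mathbf V_p$ |
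| $\hat u$; $u',u''$ | A surrogate of $u$; twin surrogates of $u$ |
| $\mathbf U_c$ | Active vertices not yet selected in stage 2 |

## C PROOF

### C.1 Important Lemmas

**Darmois–Skitovich Theorem** (Kagan et al., 1973). *If $e_1,\dots,e_s$ are independent and $\sum\alpha_ie_i\perp\!\!\!\perp\sum\beta_ie_i$, then $e_i$ is Gaussian whenever $\alpha_i\beta_i\neq0$.*

**Proof of Lem. 1.** (1) Disjoint supports give independence, and the theorem above gives the converse.

(2) Without a common ancestor, the supports are disjoint. With one, the covariance is positive in any model with positive edge weights, so it is nonzero by rank faithfulness.

(3) Let $\mathbf J$ be the set of starting points. The paths avoid $\mathbf D$, since $\mathbf D$ is ancestral. Suppose the support of a nontrivial combination of $\mathbf T$ misses $\mathbf E\setminus\mathbf D$. The variables in $\mathbf D$ span the same space as their noises, so after subtracting a combination of them, the support misses $\mathbf E\cup\mathbf D$. The result is uncorrelated with $\mathbf J\cup\mathbf D$. Hence $\Sigma_{\mathbf T\cup\mathbf D,\,\mathbf J\cup\mathbf D}$ is singular.

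Now give weight 1 to the edges of the paths and 0 to all other edges. Suitably ordered, this submatrix becomes diagonal and nonsingular. It stays nonsingular when the zero weights are made small and nonzero, which contradicts rank faithfulness.

For the last claim, given $p\in\mathrm{An}(v)$, take $\mathbf T=\{v\}$, $\mathbf E=\mathrm{An}(p)$ and $\mathbf D=\mathbf E\setminus\{p\}$. □

We use Lem. 1(1), and the last claim of Lem. 1(3), without further mention.

### C.2 Proof of Theoretical Results in Sec. 3

**Proof of Lem. 2.** Latent vertices have children, so every vertex has a path to $\mathbf O_0$. Let $x,y$ be two pure children of $f$. Their descendants form two disjoint trees. Both must meet $\mathbf S$, so each contains exactly one vertex of $\mathbf S$. If $x\notin\mathbf S$, then $x$ is latent, and the disjoint trees of two pure children of $x$ must both meet $\mathbf S$, which is impossible. The same applies to $y$, so $\mathbf S=\{x,y\}$.

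The only parent of $x$ and $y$ is $f$. So they are nonadjacent, and no other vertex has two children in $\{f,x,y\}$. Finally, $f$ has no third child, since a path from it to $\mathbf O_0$ would avoid $\mathbf S$. □

**Proof of Lem. 3.** (1) This is trivial if $x$ is active. Otherwise $x$ is latent, and by the cut property some path from $x$ to $\mathbf O_0$ avoids $y$. Its first vertex outside $\mathbf V_f$ is active.

(2) An unidentified or flawed leaf $f$ is latent, and $\mathrm{Ch}(f)$ is empty or consists of two adjacent vertices. This violates the cut property with $\mathbf S=\mathrm{Ch}(f)$.

(3) The tree of $u$ can be entered only at $u$. This gives the stated form, where $c\ne0$ is the total effect of $u$ on the surrogate. If $u$ is unflawed, twin surrogates share no ancestor below $u$. If it is flawed, they share the tail of the extra edge. □

**Proof of Thm. 1.** "If". Let $\{u,v\}$ be pendant with apex $h$. If $h$ is a third active vertex, put $w=h$. Otherwise take a neighbor of $h$ in $\mathcal H_2$ outside the pair, and follow a path from it to an active vertex $w$, avoiding $h$ (Lem. 3(1)). This path cannot enter the pair. In both cases $w$ shares an ancestor with $h$, so it is a witness by Lem. 1(2).

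Write $\hat u=\alpha h+N$ and $\hat v=\beta h+N'$, with $N,N'$ supported on the trees of $u$ and $v$, excluding $h$. No vertex of this set is an ancestor of $\hat z$ for another active $z$. So for every witness the pseudo-residual is $N-(\alpha/\beta)N'$, and it passes the test.

"Only if". Let $\{u,v\}$ be collected, with witness $w$. By Lem. 1(2), $u,v,w$ lie in one component of $\mathcal H_2$. It suffices to find one of the three shapes, since the last requirement of Def. 3 then follows from this connectivity. We work inside $\mathcal H_2$.

By Lem. 3(3), the coefficient of $\epsilon_p$ in the pseudo-residual is
$$t_p=\alpha m_{up}+\beta m_{vp},\qquad\text{with }\alpha\beta\ne0 .$$
Let $\mathbf B$ be the set of vertices with no active descendant outside $\{u,v\}$. It is closed under taking children. Since the test was passed, $t$ vanishes outside $\mathbf B$. The identity $M=I+MA$ gives $t_p=\sum_b t_ba_{bp}$ for $p\notin\{u,v\}$. Therefore
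$$\sum_{b\in\mathbf B}t_b\,a_{bp}=0\qquad\text{for all }p\notin\mathbf B\cup\{u,v\}.\tag{1}$$

*Case 1: $\mathbf B$ contains an unidentified vertex $f$.* Every path from $f$ to $\mathbf O_0$ meets $\mathbf V_c$, and hence meets $\{u,v\}$. By the cut property, $\mathrm{Ch}(f)=\{u,v\}$, these two are nonadjacent, and no other vertex has two children in $\{f,u,v\}$. In particular $f$ is the only unidentified vertex of $\mathbf B$, so $\mathbf B=\{f,u,v\}$. Thus $u,v$ are leaves and $t_ut_v=\alpha\beta\ne0$. A parent $p\ne f$ of $u$ or $v$ would give exactly one nonzero term in (1). So the pair is a fork.

*Case 2: $\mathbf B\subseteq\{u,v\}$.* Name the pair so that $v$ is not an ancestor of $u$. Then $t_v=\beta\ne0$, so $v$ lies in $\mathbf B$ and is a leaf. Eq. (1) reads $t_ua_{up}+t_va_{vp}=0$ for all $p$ outside the pair.

If $t_u=0$, then $v$ has no parent except $u$, and connectivity gives a link.

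If $t_u\ne0$, then $u\in\mathbf B$, so $u$ has no child except possibly $v$. Also, $u$ and $v$ have the same parents outside the pair, and by connectivity there is at least one. Two such parents $p,q$ would give disjoint paths $p\to u$ and $q\to v$ from the ancestral set $\mathcal H_2-\{u,v\}$, on which $t$ vanishes. This contradicts Lem. 1(3), applied to $\alpha u+\beta v$ with $\mathbf D=\emptyset$. So the pair is a fork or a triangle. □

**Proof of Thm. 2.** (1, 2) Consider rules (a) and (c) for the order $(u,v)$. If $u$ is a leaf, then $\epsilon_u$ occurs in $u'$ and $u''$ but in no surrogate of another active vertex, so both rules fail. Otherwise $u\to v$, and
$$u'=cu+N,\qquad \hat v=c'u+bh+N',\tag{2}$$
where $cc'\ne0$, $N$ is the private noise of $u'$, and $N'$ is supported on the tree of $v$. Here $b=0$ for a link and $b\ne0$ for a triangle. As $u$ is unflawed, the supports of $N$ and $N'$ miss that of $u''$.

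For a link, the pseudo-residual in (a) is $N-(c/c')N'$, so (a) applies. For a triangle, $u$ and $h$ are linearly independent, so $cu-\lambda(c'u+bh)$ is nonzero for every $\lambda$. Its support lies in $\mathrm{An}(u)$, so (a) fails. Thus (a) applies exactly to correctly ordered links, and forks are labeled by (b) or (d).

In any pendant pair, a non-leaf member is a parent of its partner. A leaf member with two parents is paired with the later of those parents in causal order. So either member of a triangle determines its partner, and no other pendant pair overlaps the triangle.

(3) By part (2), it suffices to show that rule (c) applies. Let $u\to v$, with apex $h$. Every neighbor of $h$ outside the pair has a path to $\mathbf K$ that avoids $h$. Indeed, if the neighbor lies in $\mathbf V_p$, it is an $\mathcal H_1$-child of $h$. Otherwise, use Lem. 3(1), noting that the path cannot enter the pair, and continue down a tree.

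Apply this to a child of $h$ in $\mathbf Q$ and to $y$, obtaining $k,l\in\mathbf K$. Then $k\in\mathbf Q$, while $l$ lies in neither $\mathbf Q$ nor the branch containing the pair. We have $k=m_{kh}h+N''$, with $m_{kh}\neq0$ and $N''$ supported in $\mathbf Q$. Using Eq. (2), choose $\alpha$ to cancel $u$ and then $\beta$ to cancel $h$:
$$u'+\alpha\hat v+\beta k=N+\alpha N'+\beta N''.$$
This is independent of $u''$. It is supported in the two branches, which contain no ancestor of $l$, so it is also independent of $l$. □

**Remark.** To run rule (c), one solves the two equations expressing zero covariance with $u''$ and $l$, and then tests independence. Singular systems may be skipped, because the system for the above $k,l$ is nonsingular. To see this, write $\alpha\hat v+\beta k$ as $\delta h+\alpha c'\epsilon_u$ plus noise independent of $u''$ and $l$. Since $h$ and $l$ share an ancestor, zero covariance with $l$ forces $\delta=0$. Zero covariance with $u''$ then forces $\alpha=0$, and hence $\beta=0$.

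**Proof of Thm. 3.** Let $\Lambda(h)$ be the set of leaves whose only parent is $h$. These sets are disjoint, and a fork with apex $h$ lies in $\Lambda(h)$. If $h$ is active, each member of the fork forms a link with $h$, so the fork is discarded. If $h$ is unidentified, no member lies in a link, and all pairs in $\Lambda(h)$ are forks.

The merged sets are therefore the sets $\Lambda(h)$ for unidentified apexes $h$ of forks. Match the new parent of $\Lambda(h)$ with $h$. Every vertex moved to $\mathbf V_p$ is an unflawed leaf, and its only edge in $\mathcal H_2$ is added to $\mathcal H_1$. No flawed vertex gains a child. So Cond. 1 persists, with no new flaw. □

**Proof of Thm. 4.** The cut property holds by Lem. 2. Suppose a round starts with Cond. 1 and no flaw. Each apex has two pure children in $\mathcal G$, by Asmp. 1 or because it has two copies. One supplies $\mathbf Q$ and the other supplies $y$ in Thm. 2(3), so all labels are correct. By Thm. 3, the round ends with Cond. 1 and no flaw.

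When stage 1 stops, there is no link or fork. Suppose $f$ is still unidentified, and take two of its pure children. They are not both leaves, since they would form a fork by Lem. 3(2) and the existence of a third neighbor of $f$. So one of them has a non-leaf descendant $g\in\mathcal H_2$ whose children in $\mathcal H_2$ are all leaves. These leaves have $g$ as their only parent, and $g$ itself has a parent. If $g$ is active, it is the apex of a link. If not, it has two children in $\mathcal H_2$ and is the apex of a fork. Both are contradictions. □

**Proof of Thm. 5.** Write the initial surrogates as $X_v=c_vv+N_v$ and $Y_v=d_vv+N_v'$. Rescale the variables of $\mathcal H_2$ so that their noises have variance 1 and each $c_v>0$. This does not change the graph.

Let $\mathbf D=\mathbf V_c\setminus\mathbf U_c$. We show by induction that $\mathbf D$ is ancestral and that, for $v\in\mathbf U_c$,
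$$X_v=c_v\sum_{p\notin\mathbf D}m_{vp}\epsilon_p+N_v+Z_v,\qquad Z_v\in\mathrm{span}\{N_z:z\in\mathbf D\}.\tag{3}$$
Both statements hold initially. Given them, we claim that *$u\in\mathbf U_c$ can be selected iff $u$ is unflawed and $\mathrm{Pa}(u)\subseteq\mathbf D$.*

"If". We have $X_u=c_u\epsilon_u+N_u+Z_u$. For every $v\in\mathbf U_c$, including $u$, the supports of $X_v$ and $Y_u$ can meet only in $u$. So for $v\ne u$,
$$\mathrm R(X_v,X_u|Y_u)=X_v-(c_vm_{vu}/c_u)X_u .$$
This has the form (3) for $\mathbf D\cup\{u\}$, and it is independent of $Y_u$.

"Only if". Suppose $u$ has a parent $p\notin\mathbf D$. By Lem. 3(1), a path from $p$ to an active vertex $v$ avoids $u$. Since $\mathbf D$ is ancestral, $v\in\mathbf U_c$. Apply Lem. 1(3) to this path and the trivial path at $u$, with $\mathbf E=\mathrm{An}(u)$. For every $\lambda$, the support of $c_vv-\lambda c_uu$ meets $\mathrm{An}(u)\setminus\mathbf D$. By (3), so does the support of $X_v-\lambda X_u$, which is therefore dependent on $Y_u$.

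Suppose instead that $u$ is flawed. By Lem. 3(1,2), it has an active proper descendant $v$, and again $v\in\mathbf U_c$. If $\lambda=0$, then $X_v-\lambda X_u$ shares $\epsilon_u$ with $Y_u$. If $\lambda\ne0$, it shares with $Y_u$ a noise common to $N_u$ and $N_u'$. This proves the claim and completes the induction.

If no error is raised, then $\mathbf V_c$ is ancestral and has no flawed vertex. Every unidentified vertex has an active descendant, so there are none, and the state was clean. Conversely, in a clean state, a causally earliest vertex of $\mathbf U_c$ can always be selected. When $u$ is selected, (3) gives $\gamma_u=c_ud_u$ and
$$\mathrm{Cov}(X_u,Y_v)=c_ud_vm_{vu},\quad \mathrm{Cov}(X_v,Y_u)=c_vd_um_{vu},\quad \mathrm{Cov}(X_v,Y_v)=c_vd_v\sum_{p\notin\mathbf D}m_{vp}^2 .$$
Hence $q_{vu}=\gamma_u\gamma_vm_{vu}^2$ and $s_{vu}=\mathrm{sgn}(m_{vu})$. The order of selection is causal, so $\widehat M$ is the restriction of $M$ to the ancestral set $\mathcal H_2$. Thus $I-\widehat M^{-1}$ is the weight matrix of $\mathcal H_2$. Without flaws, $\mathcal H_1\cup\mathcal H_2=\mathcal G$. □

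**Proof of Thm. 6.** Correctness follows from Lem. 2 and Thms. 4 and 5.

Each removal of a link's child, and each new latent vertex, decreases $|\mathbf V_c|$. So $r\le n$, and $\mathcal H_1$ has $O(n)$ vertices. A round examines $O(n^2)$ pairs with $O(n)$ tests each. Rule (c) is reached only by disjoint pairs, so by $O(n)$ of them, and it takes $O(n^2)$ tests for each. Stage 2 makes at most $n$ selections with $O(n^2)$ tests each. □

### C.3 Proof of Theoretical Results in Sec. 4

**Proof of Lem. 4.** Let $f$ and $\mathbf S$ be as in Def. 2. Asmp. 2(1) gives $|\mathrm{Ch}(f)|\ge2$, so Asmp. 2(2) forces $\mathbf S=\mathrm{Ch}(f)$, say $\{u,v\}$. By Asmp. 2(1), $u$ and $v$ are nonadjacent and have no other common parent. Suppose some $p$ has both $f$ and, say, $u$ as children. Then $(\mathrm{Ch}(p)\setminus\{f\})\cup\{v\}$ meets all paths from $\mathrm{Ch}(p)$ to $\mathbf O_0$, contrary to Asmp. 2(2). □

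**Proof of Thm. 7.** The cut property holds by Lem. 4. Call a vertex of $\mathcal G$ *thin* if it has exactly one pseudo-pure pair, and any pure child it has is its only neighbor outside that pair. We show by induction on rounds that Cond. 1 holds and that every flawed vertex is thin.

*No member of a pendant pair is flawed.* Suppose a member $u$ is flawed. By Lem. 3(2), it is not a leaf, so $u\to v$ for its partner $v$, which is an unflawed leaf. If the pair is a link, then $v$ is a pure child of $u$, and $u$ has a further neighbor in $\mathcal H_2$. So $u$ is not thin. If the pair is a triangle, then $u$ is pathological of type I. Both are contradictions.

Thms. 2 and 3 therefore apply. Moreover, the members of each fork are pure children of its apex, and each triangle is a pseudo-pure pair of its apex.

*A mislabeled triangle adds one thin flawed vertex.* Let the triangle $\{u,v\}$ with apex $h$ be labeled fork. By Thm. 2(3), if $h$ has a pure child or a second pseudo-pure pair, it has no neighbors besides those and $u,v$. So $h$ has at most one pure child. Hence it has no copies and is latent. A second pseudo-pure pair would make it pathological of type II. Thus $h$ is thin.

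Every active vertex has two pure children or a pseudo-pure pair within $\mathbf V_p$, so $h$ is unidentified. Being thin, $h$ is not the apex of a fork or of another triangle. By Thm. 2(2), the update creates a parent for $\{u,v\}$ alone. We can therefore match this parent with $h$ without duplication. Cond. 1 is preserved, with $h$ flawed by the edge $u\to v$. This completes the induction.

Since flawed vertices never belong to pendant pairs, they remain active and flawed. So if the final state is clean, no triangle was ever mislabeled. By Thm. 3, each latent vertex was then at some time the unidentified apex of a fork. It therefore has two pure children and, by Def. 3, a third neighbor. This is Asmp. 1. □

**Proof of Thm. 8.** By Thm. 7, stage 1 ends in a state that satisfies Cond. 1 but is not clean. By Lem. 4 and Thm. 5, stage 2 raises an error. □
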